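# On the Exact Lower Bound of Optimal Values in Nondegenerate Interval Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least optimal value of a linear program with $m$ equations whose matrix and right-hand side vary in intervals, the right-hand side intervals having positive width. Computing it is NP-hard, and the general formula needs $2^m$ linear programs. We show that uniqueness of the dual solution can take the place of basis stability. If all subproblems have nonempty bounded optimal sets and unique dual solutions, then Mráz's sign condition characterizes the exact lower bound, and a randomized algorithm finds it with at most $e^{2\sqrt m}$ linear programs in expectation. If the feasible set is bounded and each feasible solution has at least $m$ positive components, a deterministic algorithm works in time polynomial in the input length and in a condition number $\kappa$. This time is polynomial whenever the assumption survives a widening of the intervals by the factor $\max\{2,m/\ln(m+1)\}$. With $m-1$ positive components in place of $m$, the problem is NP-hard.

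**Key words:** linear programming problem, interval coefficients, degeneracy, unique sink orientation.

## 0 Introduction

The greatest optimal value of an interval linear programming (abbr. ILP) problem is found by one linear program. The least one is NP-hard to compute, as Rohn [14] proved, and the general formula for it runs through $2^m$ extremal subproblems, see [6], [11]. Beeck [1] reduced it to one linear program under basis stability, i.e. when a single basis is optimal for all data. Hladík [6] treated infinitesimal intervals, giving a formula in the nondegenerate case and an NP-hardness proof in the degenerate one.

Mráz [11] proposed the algorithm INF1, which changes one equation at a time until the dual solution satisfies a sign condition. He showed that the condition is not sufficient in general, and proved that the result is exact under basis stability. He also noticed that the algorithm behaved well whenever the feasible set was regular, i.e. had only vertices belonging to extremal subproblems. It remained open what the algorithm computes in that case.

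A basis can cease to be optimal because a reduced cost changes its sign, or because a basic variable falls to zero. We show that changes of the first kind do not spoil the sign condition, however many optimal bases they create. The results are as follows.

- If all subproblems have nonempty bounded optimal sets and unique dual solutions, INF1 gives the exact bound, and $e^{2\sqrt m}$ linear programs suffice in expectation (Theorem 1).
- If the feasible set is bounded and regular and the extremal subproblems are nondegenerate, the bound is computable in time polynomial in the input length and in a number $\kappa$ (Theorem 2). This number measures how much one basic solution can vary with the data. Reduced costs do not enter it.
- If a single basic variable is allowed to vanish, the problem is NP-hard (Theorem 3).

We do not obtain a polynomial algorithm for all regular problems. Such an algorithm would also solve discounted turn-based stochastic games (Lemma 7).

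Section 1 contains notation and a basic identity. The sign condition is studied in Section 2, and the deterministic algorithm in Section 3. The last section gives the limits of the approach.

## 1 Notations and Comparison of Subproblems

We follow the notation of [11]. The interval $m\times n$ matrix $[A]$ has center $A_c$ and radius $\Delta\ge0$. The interval vector $[b]$ has center $b_c$ and radius $\delta>0$. The ILP problem is the family of subproblems

$$\max\{c^Tx: Ax=b,\ x\ge0\},\qquad A\in[A],\ b\in[b].$$

It is *strongly solvable* if each subproblem has an optimal solution. The infimum and supremum of the optimal values are denoted by $\underline f$ and $\overline f$.

Let $T=[-1,1]^m$ and $H=\{-1,1\}^m$. For $t\in T$ put $T_t=\mathrm{diag}(t)$ and

$$A_t=A_c+T_t\Delta,\qquad b_t=b_c-T_t\delta .$$

The subproblem $S_t$ with these data has the feasible set $X_t$ and the optimal value $f(t)$. It is *extremal* if $t\in H$. We write $h^i$ for $h\in H$ with its $i$-th sign reversed. With

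$$w(x)=\delta+\Delta x,$$

the equations of $S_t$ read $A_cx-b_c=-T_tw(x)$. By the Oettli–Prager theorem, the set of all feasible solutions of all subproblems is the polyhedron

$$X=\{x\ge0: |A_cx-b_c|\le w(x)\}=\bigcup_{t\in T}X_t. \tag{1}$$

We use two known facts, see [13] and [11, Theorems 3 and 4]. If all extremal subproblems are feasible and $X$ is bounded, the problem is strongly solvable. If it is strongly solvable, then

$$\underline f=\min\{f(h):h\in H\}. \tag{2}$$

Let $y$ be a dual optimal solution of $S_h$, $h\in H$. The *sign condition* is

$$h_iy_i\ge0,\qquad i=1,\dots,m. \tag{3}$$

The algorithm INF1 solves $S_h$ and stops if (3) holds. Otherwise it replaces $h$ by $h^i$ for a violated index $i$. We allow any such index and any method of solving the new subproblem.

**Lemma 1** *Let $h,t\in T$, $x\in X_h$, $x'\in X_t$, $d\in\mathbb R^n$ and $y\in\mathbb R^m$. Suppose that $s=A_h^Ty-d$ satisfies $s^Tx=0$. Then*

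$$d^Tx'-d^Tx=\sum_i(h_i-t_i)\,y_i\,w_i(x')-s^Tx'. \tag{4}$$

**Proof.** We have $A_hx'-b_h=(T_h-T_t)w(x')$. Substitute this into $d^Tx'=y^TA_hx'-s^Tx'$ and subtract $d^Tx=y^Tb_h$. □

Let the problem be strongly solvable and $h,h'\in H$. Let $y$ be dual optimal for $S_h$ and $x'$ optimal for $S_{h'}$. Then (4) with $d=c$ gives

$$f(h')-f(h)\le2\sum_{i:\,h_i\ne h'_i}h_iy_i\,w_i(x'). \tag{5}$$

As $w(x')>0$, each step of INF1 decreases $f$. Hence INF1 is finite, and (3) is necessary for $f(h)=\underline f$.

## 2 Sufficiency of the Sign Condition

An *edge in direction $i$* is a segment joining some $h\in H$ with $h^i$. We call an edge *simple* if, for each of its points $t$, the subproblem $S_t$ has a nonempty bounded set of optimal solutions and a unique dual optimal solution $y(t)$.

The dual solution is unique whenever there is a nondegenerate optimal basic solution. So all edges of a basis stable problem in the sense of [11] are simple. In general, the optimal basis may change along a simple edge.

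**Lemma 2** *On a simple edge $E$ in direction $i$, the sign of $y_i(t)$ is constant, zero being counted as a separate sign.*

**Proof.** First we show that $y(t)$ is continuous on $E$. Let $t^k\to t$ in $E$ and let $x^k$ be optimal for $S_{t^k}$. Suppose that the pairs $(x^k,y(t^k))$ are unbounded. After division by their norms, a subsequence tends to some $(p,q)\neq0$ with

$$p\ge0,\quad A_tp=0,\quad A_t^Tq\ge0,\quad c^Tp=b_t^Tq .$$

Since $S_t$ has an optimum, $c^Tp\le0\le b_t^Tq$, and so both numbers vanish. Thus $p$ and $q$ are recession directions of the primal and dual optimal sets. These sets are bounded, a contradiction. Therefore the pairs are bounded. Each of their limit points is an optimal pair for $S_t$, and so $y(t^k)\to y(t)$.

It now suffices to prove that the closed set $Z=\{t\in E:y_i(t)=0\}$ is open in $E$. Let $t\in Z$, $y=y(t)$ and $J=\{j:(A_t^Ty)_j=c_j\}$. Only the $i$-th row varies along $E$, so $A_{t'}^Ty=A_t^Ty$ for all $t'\in E$. Suppose that $t^k\to t$ and $y(t^k)\ne y$. The unit vectors $q^k$ in the directions $y(t^k)-y$ satisfy

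$$(A_{t^k}^Tq^k)_J\ge0,\qquad b_{t^k}^Tq^k\le0,$$

because $y$ is dual feasible for $S_{t^k}$ and $y(t^k)$ is dual optimal. A limit point $q\neq0$ satisfies the same inequalities at $t$. Then $y+\varepsilon q$ is a second dual optimal solution of $S_t$ for small $\varepsilon>0$, a contradiction. Hence $y(t')=y$ for all $t'\in E$ near $t$. □

Suppose that all edges are simple, and fix $g\in H$. We orient each edge in direction $i$ as follows. If $y_i\ne0$ on it, it points to the end with $h_i=\mathrm{sgn}\,y_i$. If $y_i=0$ on it, it points to the end with $h_i=g_i$. By Lemma 2 this is well defined, and solving $S_h$ reveals the orientation of all edges at $h$.

**Lemma 3** *Let the problem be strongly solvable and let all edges be simple. Then $f$ does not increase along oriented edges, the orientation is acyclic, and each face of $T$ has exactly one sink.*

**Proof.** By (5), $f$ decreases strictly along an edge with $y_i\ne0$. On an edge with $y_i=0$, inequality (5) applied from both ends shows that $f$ is unchanged, while the distance to $g$ decreases. So there is no directed cycle, and each face has a source.

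Suppose that a face has two sources $h\ne h'$, and let $D=\{i:h_i\ne h'_i\}$. For $i\in D$ we have $h_iy_i(h)\le0$ and $h'_iy_i(h')\le0$. Then (5) gives $f(h')\le f(h)$ and $f(h)\le f(h')$. Equality forces $y_i(h)=y_i(h')=0$ for all $i\in D$. An edge with $y_i=0$ leaves the end whose $i$-th component is $-g_i$. Hence $h_i=-g_i=h'_i$ for $i\in D$, a contradiction. Thus each face has exactly one source.

Let $F$ be a face of dimension $k$. The sum of $(-1)^{\dim F'}$ over its nonempty subfaces $F'$ equals $(2-1)^k=1$. Group the subfaces by their sources. Those with source $h$ correspond to the subsets of the edges of $F$ leaving $h$. They contribute $1$ if $h$ is a sink of $F$, and $0$ otherwise. So $F$ has exactly one sink. □

The counting in the last paragraph is the standard one for completely unimodal functions, see [3], [17]. Orientations with the two last properties of Lemma 3 are called acyclic unique sink orientations [16].

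**Theorem 1** *Let an ILP problem be strongly solvable and let all edges be simple. Then:*

*(i) $f(h)=\underline f$ holds for $h\in H$ if and only if $y(h)$ satisfies (3).*

*(ii) INF1 terminates with the value $\underline f$, from any starting point.*

*(iii) A randomized algorithm finds $\underline f$ by solving an expected number of at most $e^{2\sqrt m}$ extremal subproblems.*

**Proof.** Let $y(h)$ satisfy (3), and take $g=h$. Then $h$ is a sink of $T$, and by Lemma 3 it is the only one. Every maximal directed path therefore ends at $h$, and so $f(h)\le f(h')$ for all $h'\in H$. By (2), $f(h)=\underline f$. Together with the observation after (5), this proves (i) and (ii).

For any $g$, the sink satisfies (3). Gärtner [2] proved that the Random-Facet algorithm finds the sink of an acyclic unique sink orientation of the $m$-cube in an expected number of at most $e^{2\sqrt m}-1$ pivot steps. Each visited vertex costs one extremal subproblem. This proves (iii). □

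The algorithm of Hansen and Zwick [5] improves the bound in (iii) to $e^{\sqrt{(2+o(1))m}}$. Random pivoting of this kind was used for stochastic games by Ludwig [10].

**Corollary 1** *Let an ILP problem be strongly solvable, and let all edges be simple except those whose directions lie in a given set $K$ of $k$ rows. Then $\underline f$ can be found by solving an expected number of at most $2^ke^{2\sqrt{m-k}}$ extremal subproblems.*

**Proof.** Fix the signs $h_i$, $i\in K$, in all possible ways. The above proofs apply to each of the resulting faces. □

## 3 Calculating the Exact Lower Bound for Regular Problems

The orientation alone cannot give a polynomial algorithm, since finding the sink may require a superpolynomial number of vertex evaluations [18]. We therefore use more of the geometry.

Mráz calls $X$ *regular* if each of its vertices is a vertex of some $X_h$, $h\in H$. We call an ILP problem *strictly regular* if $X$ is nonempty and bounded and each $x\in X$ has at least $m$ positive components.

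For nonempty bounded $X$, strict regularity means precisely that $X$ is regular and no extremal subproblem has a feasible solution with fewer than $m$ positive components. Indeed, under strict regularity at most $n-m$ sign constraints are active at a vertex of $X$. Each row gives at most one active constraint in (1), as $w>0$. So each row gives exactly one, and the vertex lies in some $X_h$. Conversely, if a point of $X$ has fewer than $m$ positive components, then so does some vertex of $X$.

For a set $B$ of column indices, let $X^B$ consist of the points of $X$ that vanish outside $B$.

**Lemma 4** *Let the problem be strictly regular. If $B$ is a feasible basis of one subproblem $S_t$, then it is a feasible basis of each $S_t$, $t\in T$, and the basic solution $x^B(t)$ is positive on $B$.*

**Proof.** Let $U=\{t\in T: X_t\cap X^B\neq\emptyset\}$. This set is nonempty, and it is closed because $X^B$ is compact. Let $t\in U$. A vertex of $X_t\cap X^B$ has at least $m$ positive components, and their columns are linearly independent. Thus $(A_t)_B$ is nonsingular and $(A_t)_B^{-1}b_t>0$. Both properties persist near $t$. So $U$ is also open in $T$, and $U=T$. □

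Consequently, a strictly regular problem is strongly solvable and all its edges are simple. *Thus INF1 is exact for every strictly regular problem and every objective function.* The counterexample to the sufficiency of (3) in [11, Example 2] has $m=2$ and $(0,0,4)^T\in X$, so it is not strictly regular.

We define the condition number

$$\kappa=\max\frac{w_i(x^B(h'))}{w_i(x^B(h))}, \tag{6}$$

where $B$ runs over the feasible bases, $i$ over the rows, and $h,h'$ over $H$. The same basis occurs in the numerator and in the denominator. Between different bases, $w_i$ may vary exponentially even when $\kappa$ is small.

Each $x\in X_h$ is a convex combination of points $x^B(h)$. Form the same combination of the points $x^B(h')$. Since $w$ is affine, we obtain, for any $h'\in H$, a point

$$x'\in X_{h'}\quad\text{with}\quad \mathrm{supp}\,x'\subseteq\mathrm{supp}\,x,\qquad w(x')\le\kappa\,w(x). \tag{7}$$

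By (5), a step of INF1 gains at least $2|y_i|w_i$, with $w_i$ taken at the *new* optimal solution. This can be tiny when the basis changes. We shall add a logarithmic term to the objective function, so that a large fall of $w_i$ also counts as progress.

Let the data be rational, of total length $L$. Dividing the rows by the numbers $\delta_i$, we may assume $\delta_i=1$. This changes neither the sets $X_t$ nor $\kappa$. Let $R$ be the least positive integer such that

$$1\le w_i(x)\le2^R\qquad\text{for all } x\in X \text{ and all } i.$$

It is found by $m$ linear programs and is polynomially bounded in $L$. Clearly $\kappa\le2^R$. Define the concave function

$$\varphi(z)=\min\{k+2^{-k}z: k=0,1,\dots,R\}.$$

**Lemma 5** *Let $z,z'\in[1,2^R]$, let $u$ be a supergradient of $\varphi$ at $z$, and put*

$$D=\varphi(z)+u(z'-z)-\varphi(z').$$

*Then $1\le\varphi(z)\le R+1$, $\ 1\le uz\le2$ and $D\ge0$. If $z'\le z/8$, then $D\ge1$.*

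**Proof.** Within $[1,2^R]$, the $k$-th linear piece is active exactly where $2^k\le z\le2^{k+1}$. This gives the bounds on $\varphi(z)$ and $uz$. It also gives $\varphi(2z)=\varphi(z)+1$ for $1\le z\le2^{R-1}$. Concavity gives $D\ge0$. If $z'\le z/8$, then $\varphi(z)-\varphi(z')\ge3$ and $u(z'-z)\ge-2$. □

For $\mu>0$ and $h\in H$ consider the problem

$$G_\mu(h)=\max\Big\{c^Tx+\mu\sum_i\varphi(w_i(x)):x\in X_h\Big\}. \tag{8}$$

It is a linear program with additional variables $\zeta_i\le k+2^{-k}w_i(x)$, $k=0,\dots,R$. Let $x$ be an optimal solution, and let $y$ be optimal multipliers of the equations $A_hx=b_h$. By duality, the remaining multipliers give supergradients $u_i>0$ of $\varphi$ at $w_i(x)$ such that

$$d=c+\mu\Delta^Tu,\qquad s=A_h^Ty-d\ge0,\qquad s^Tx=0. \tag{9}$$

**Lemma 6** *Let the problem be strictly regular, and let $x,y$ be as above.*

*(i) If $h_iy_iw_i(x)<-4\mu$ for some $i$, then $G_\mu(h^i)\le G_\mu(h)-\mu$.*

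*(ii) If there is no such index, then $f(h)-\underline f\le10\kappa m\mu$.*

**Proof.** (i) Let $x'$ be optimal in (8) for $h^i$. Let $D_k$ be the number from Lemma 5 for $z=w_k(x)$, $z'=w_k(x')$ and $u=u_k$. By (9) and Lemma 1,

$$G_\mu(h^i)-G_\mu(h)=d^Tx'-d^Tx-\mu\sum_kD_k\le2h_iy_iw_i(x')-\mu D_i .$$

Both terms on the right are nonpositive. If $w_i(x')\ge w_i(x)/8$, the first is at most $-\mu$. Otherwise the second is.

(ii) Let $f(h')=\underline f$, and choose $x'\in X_{h'}$ by (7). Then $s^Tx'=0$, and Lemma 1 gives

$$d^Tx'-d^Tx=2\sum_{i:\,h_i\ne h'_i}h_iy_iw_i(x)\,\frac{w_i(x')}{w_i(x)}\ge-8\kappa m\mu .$$

Further,

$$d^Tx'-c^Tx'\le\mu\,u^Tw(x')\le\kappa\mu\,u^Tw(x)\le2\kappa m\mu .$$

By (9), $x$ maximizes $d^Tx$ on $X_h$. Since $d\ge c$, we have $d^Tx\ge f(h)$. Therefore

$$\underline f\ge c^Tx'\ge d^Tx-10\kappa m\mu\ge f(h)-10\kappa m\mu. \qquad □$$

**Algorithm LOG**

0. Choose $h\in H$ and set $\mu:=1+\max_Xc^Tx-\min_Xc^Tx$.
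1. Solve (8), obtaining $x$ and $y$.
2. If $h_iy_iw_i(x)<-4\mu$ for some $i$, set $h:=h^i$ and go to step 1.
3. Solve $S_h$. If its dual optimal solution satisfies (3), then STOP with the value $f(h)$.
4. Set $\mu:=\mu/2$ and go to step 1.

**Theorem 2** *For a strictly regular ILP problem with rational data of length $L$, the algorithm LOG computes $\underline f$ exactly in time $\kappa\cdot L^{O(1)}$. The number $\kappa$ need not be known.*

**Proof.** The output is correct by Theorem 1. Call the iterations with one value of $\mu$ a phase. At the start of a phase we have $f(h)-\underline f\le20\kappa m\mu$. For the first phase this follows from step 0, and for the others from Lemma 6(ii). By Lemma 5, all $h\in H$ satisfy

$$f(h)+m\mu\le G_\mu(h)\le f(h)+m(R+1)\mu .$$

So $G_\mu$ can decrease by at most $(20\kappa+R)m\mu$ during the phase. By Lemma 6(i), the phase has at most $(20\kappa+R)m$ changes of $h$.

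By Cramer's rule, the numbers $f(h)$ have denominators at most $2^{L'}$, where $L'$ is polynomial in $L$. Once $10\kappa m\mu<2^{-2L'}$, Lemma 6(ii) forces $f(h)=\underline f$ at the end of the phase. Then (3) holds and the algorithm stops. As $\kappa\le2^R$, this happens after polynomially many phases. In particular, $\mu$ has polynomial length throughout, and each linear program is solved in polynomial time. □

Logarithmic terms are borrowed from interior point methods. Ratios like (6) are familiar from Markov decision processes and games [4], [8], [19]. The polynomial bounds of [4] and [19] use a fixed discount factor, which limits the variation caused by all decisions. Theorem 2 limits only the variation caused by the data.

**Corollary 2** *(i) Suppose that an ILP problem is strictly regular after $\Delta$ and $\delta$ have been multiplied by some $\rho\ge2$. Then $\underline f$ of the original problem is computable in time $e^{8m/\rho}L^{O(1)}$. This is polynomial for $\rho\ge\max\{2,m/\ln(m+1)\}$.*

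*(ii) Let a strictly regular problem have $A_c\ge0$ and $\Delta\le\varepsilon A_c$, where $0\le\varepsilon\le1/2$. Then $\underline f$ is computable in time $(1+2\varepsilon\max_i\overline b_i/\delta_i)\,L^{O(1)}$, where $\overline b=b_c+\delta$.*

**Proof.** (i) Lemma 4 holds for all $t\in[-\rho,\rho]^m$, and the original problem is strictly regular too. Fix a feasible basis $B$ and a row $i$. By Cramer's rule, both

$$|\det(A_t)_B|\qquad\text{and}\qquad w_i(x^B(t))\,|\det(A_t)_B|$$

are positive on this cube and affine in each single component of $t$. The values at $1$ and $-1$ of an affine function positive on $[-\rho,\rho]$ have ratio at most $(\rho+1)/(\rho-1)\le e^{4/\rho}$. Changing the components one by one, we get $\kappa\le e^{8m/\rho}$.

(ii) For $x\in X$ we have $\Delta x\le\varepsilon A_cx\le2\varepsilon(A_c-\Delta)x\le2\varepsilon\overline b$. Hence $\delta\le w(x)\le\delta+2\varepsilon\overline b$. □

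**Example.** The problem with the equation $[1,3]x_1+2x_2=[1,2]$ and the objective function $x_1+x_2$ is strictly regular, with $\kappa=3$. The basis $\{2\}$ is optimal for $h=1$ and the basis $\{1\}$ for $h=-1$. The direct sum of $m$ copies still has $\kappa=3$, but it has $2^m$ optimal bases. □

**Remark.** We give no test of strict regularity, but an output can be verified without one. Let $X$ be bounded, and let (3) hold at $h$ for an optimal basis $B$. Check by $m$ linear programs that each point of $X^B$ is positive on $B$. If so, the proof of Lemma 4 shows that $B$ is feasible for all $t\in T$. Then (4) gives $f(t)\ge c^Tx^B(t)\ge f(h)$, and so $f(h)=\underline f$. If not, we have found a point of $X$ with fewer than $m$ positive components. □

## 4 Limits of the Approach

We adapt the usual flow formulation of Markov decision processes. A *game* has nodes $1,\dots,N$, each of which is a max node or a min node. Node $1$ is a max node. Each node $i$ has two moves, $i+$ and $i-$. A move $a$ has a reward $r_a$ and a vector of weights $p_a\in\mathbb R^N$, $p_a\ge0$.

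A *choice* $\pi$ assigns probabilities $\pi_{i+},\pi_{i-}$ to the moves of each node. Averaging gives a vector $r_\pi$ and a matrix $P_\pi$. We assume that the row sums of $\sum_{k\ge0}P_\pi^k$ are at most $\Gamma$ for all $\pi$, and we put $v^\pi=\sum_kP_\pi^kr_\pi$. The *value* $v^*$ is obtained by maximizing $v_1^\pi$ over the choices at the max nodes and then minimizing over the choices at the min nodes. Discounted turn-based stochastic games [15] with two moves per node are a special case.

Introduce a variable $x_a\ge0$ for each move, and write $q_i(x)=\sum_ap_{ai}x_a$. Let $\beta_1=1$ and $\beta_i=0$ for $i>1$. For $\varepsilon>0$ consider the ILP problem with the objective function $r^Tx$ and the equations

$$x_{i+}+x_{i-}-q_i(x)=[\beta_i+2\varepsilon,\ \beta_i+4\varepsilon]\qquad\text{for each node } i, \tag{10}$$

$$x_{i+}-x_{i-}+\sum_a[-p_{ai},p_{ai}]\,x_a=[-\varepsilon,\varepsilon]\qquad\text{for each min node } i. \tag{11}$$

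**Lemma 7** *The problem (10), (11) is strictly regular, and $|\underline f-v^*|\le4\varepsilon N\Gamma^2\|r\|_\infty$.*

**Proof.** Let $t_i$ and $\tau_i$ be the components of $t\in T$ belonging to (10) and (11). At a min node the two equations are equivalent to

$$x_{i\pm}=\frac{1\mp\tau_i}{2}\,q_i(x)+\frac{\varepsilon}{2}(3-t_i\mp\tau_i).$$

So both variables of a min node are positive, and at least one variable of each max node is positive. This gives as many positive components as there are equations.

For $x\in X_t$ put $\pi_{i\pm}=(1\mp\tau_i)/2$ at the min nodes, and take $\pi_{i\pm}$ proportional to $x_{i\pm}$ at the max nodes. Then each move $a$ of each node $i$ satisfies

$$x_a=\pi_a(q_i(x)+\beta_i)+\eta_a,\qquad\eta_a\ge0,\qquad\eta_{i+}+\eta_{i-}\le4\varepsilon .$$

Conversely, for any $t$ and any choice at the max nodes, these equations with the corresponding $\eta$ have a nonnegative solution $x\in X_t$, because $\sum_kP_\pi^k$ converges.

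Put $Q_a=r_a+p_a^Tv^\pi$. Then $v_i^\pi=\pi_{i+}Q_{i+}+\pi_{i-}Q_{i-}$. Computing $\sum_ax_aQ_a$ in two ways, we obtain

$$r^Tx=v_1^\pi+\sum_a\eta_aQ_a. \tag{12}$$

As $\|p_a\|_1\le\Gamma-1$, we have $|Q_a|\le\Gamma^2\|r\|_\infty$. Taking all rewards equal to $1$ in (12) gives

$$\sum_ax_a\le\Gamma+4\varepsilon N\Gamma^2, \tag{13}$$

so $X$ is bounded. Finally, maximize (12) over $X_t$ and minimize over $t\in T$. By (2), the left side becomes $\underline f$. □

The value of a discounted game can be recovered by rounding from an approximation with polynomially many digits. So a polynomial algorithm for all strictly regular problems would solve these games. Quasipolynomial and polynomial algorithms for such games appeared only in 2026, see [12] and [7]. We do not know whether their methods can remove $\kappa$ from Theorem 2.

The next theorem shows that the number $m$ in the definition of strict regularity cannot be lowered.

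**Theorem 3** *Computing $\underline f$ is NP-hard for strongly solvable ILP problems with rational data in which $X$ is bounded and each $x\in X$ has at least $m-1$ positive components.*

**Proof.** We reduce from satisfiability, which is NP-complete [9]. Let a formula in conjunctive normal form have the variables $1,\dots,\ell$. For $z\in[-1,1]$ define

$$z_1=z,\qquad z_{k+1}=3|z_k|-2 .$$

Any prescribed signs of $z_1,\dots,z_\ell$ can be attained with $1/3\le|z_k|\le1$. To see this, take $z_\ell=\pm1$ and go backwards by $z_k=\pm(z_{k+1}+2)/3$.

Assign the number $-z_k$ to the positive literal of variable $k$, and $z_k$ to its negation. Let $\psi(z)$ be the maximum, over the clauses, of the least number assigned to a literal of the clause. If the formula is satisfiable, then $\min_z\psi(z)\le-1/3$. Otherwise, for each $z$ the assignment "$k$ is true iff $z_k>0$" falsifies some clause, and so $\min_z\psi(z)\ge0$.

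We have

$$z_{k+1}=\max\{3z_k-2,\ 3(-z_k)-2\},\qquad -z_{k+1}=\min\{3(-z_k)+2,\ 3z_k+2\}.$$

Take one node for each of $z_k$ and $-z_k$, and further nodes for the maxima and minima in $\psi$, duplicating a move where only one is needed. By backward induction, $\psi(z)$ is the value of the resulting acyclic game. This game has polynomially many nodes $N$, and $\Gamma=3^N$ is admissible. Its weights do not depend on $z$. Its rewards $r(z)$ are affine in $z$ and bounded by $2$ in absolute value, and only the nodes for $\pm z_1$ have rewards depending on $z$.

Put $r^\pm=r(\pm1)$, $\varepsilon=1/(60N\Gamma^2)$ and $M=4\Gamma+1$. Add to (10), (11) the variables $\xi_1,\xi_2,\xi_3\ge0$ and the equations

$$\xi_1-\xi_2-(r^+-r^-)^Tx=[-\varepsilon,\varepsilon],\qquad\xi_1+\xi_2+\xi_3=[M,M+1].$$

Take $(r^+)^Tx-\xi_1$ as the objective function. By (13), each solution $x$ of (10), (11) extends to a solution of the new equations for all admissible right-hand sides. The feasible set is bounded, so the problem is strongly solvable. At least one $\xi_j$ is positive, and two equations were added. Hence each feasible solution has at least $m-1$ positive components.

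Let $b_0\in[-\varepsilon,\varepsilon]$ be the right-hand side of the first new equation. For fixed $x$, the best choice is $\xi_1=\max\{0,(r^+-r^-)^Tx+b_0\}$. It gives the objective value

$$\min\{(r^+)^Tx,\ (r^-)^Tx-b_0\},$$

which is within $\varepsilon$ of $\min_zr(z)^Tx$. For each fixed $t$, the minimax theorem allows us to interchange the maximum over $x$ with the minimum over $z$. We then minimize over $t$ and apply Lemma 7 for each $z$. This gives

$$|\underline f-\min_z\psi(z)|\le\varepsilon+8\varepsilon N\Gamma^2<1/6 .$$

Thus the formula is satisfiable if and only if $\underline f<-1/6$. □
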